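# Sparse Local Embeddings with Exact Oracle Property

Claude

*Autonomous unpublished manuscript*

## Abstract

SLEEC (Bhatia et al., 2015) fits its regressors with an $l_1$ penalty on the predicted embeddings. Liu & Shen (2019) asked for its convergence rate and oracle property. Expecting the $l_1$ penalty to fail, they analyzed a nonconvex penalty on the coefficients instead. We show that the original penalty has a stronger property than the one they sought. If the features mix independent components and the true embedding is sparse, SLEEC recovers the direction of every regressor *exactly* from noisy responses, without a minimum signal condition. For $d$ features and noise level $\sigma\ge1$ this takes order $\sigma^2d$ samples. We locate the sharp threshold and prove that no symmetric convex penalty improves its order. We then give a polynomial-time nonconvex method that is exact with order $\sigma^{2-2/(k-1)}d$ samples, where $k$ is the order of the first non-Gaussian moment of the embedding. A matching lower bound holds for low-degree polynomial estimators.

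## 1. Introduction

Extreme multi-label learning assigns to each instance a few labels out of a very large collection. Embedding methods make this tractable by mapping label vectors to a small number $\varpi$ of coordinates and regressing these on the features. SLEEC (Bhatia et al., 2015) is a leading method of this kind. For a regression matrix $V$ and feature matrix $X$, it penalizes $\|VX\|_1$, so that the stored embeddings are sparse.

Liu & Shen (2019) raised the question of the statistical rate and oracle property of SLEEC. Citing the bias of the Lasso (Fan & Li, 2001; Zou, 2006), they replaced $\|VX\|_1$ by a SCAD or MCP penalty on the entries of $V$, and stated a rate of order $\sqrt{s^*/n}$ for $s^*$ nonzero coefficients. The strongest oracle theorems for such penalties have this rate and require every nonzero coefficient to exceed the noise level (Loh & Wainwright, 2017). These results concern a different estimator, so the question about SLEEC itself remained open.

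We answer it under the assumption that motivates SLEEC's penalty, namely that the true embedding is sparse. Every instance on which an embedding coordinate vanishes then gives a noiseless linear equation for the corresponding regressor. The learner does not know which instances these are, and the noise may be far larger than the nonzero values. We prove the following.

- **Exact oracle property (Theorem 1).** SLEEC returns a positive multiple of every true regressor. After rescaling, its error is of order $\sigma\sqrt{\varpi/n}$, free of $d$ and $s^*$. At constant noise, a rare coordinate needs to be active on only $O(\log d)$ training instances. A version for sparse regressors allows $d\gg n$.
- **The limit of convex penalties (Theorem 2).** We compute SLEEC's sharp threshold in a Gaussian benchmark. Every symmetric convex penalty on the embeddings needs order $\sigma^2d$ samples there.
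- **The gain from nonconvexity (Theorems 3 and 4).** A polynomial-time method needs only order $\sigma d$ samples for skewed embeddings and $\sigma^{4/3}d$ for Bernoulli–Gaussian ones. These exponents are optimal for low-degree polynomials.

**Earlier work.** The penalty $\|VX\|_1$ is an analysis penalty. The recovery theorem of Vaiter et al. (2013) for such penalties needs the noise to be small relative to the smallest nonzero analysis coefficient. Here those coefficients can be arbitrarily close to zero.

Without responses, our problem is that of finding sparse vectors in a subspace. Linear programs succeed when the fraction of nonzero entries is of order at most $d^{-1/2}$ (Spielman et al., 2012; Demanet & Hand, 2014). For a Bernoulli–Gaussian vector of constant density, spectral methods use about $d^2$ samples (Mao & Wein, 2021). We determine how far noisy responses lower this cost.

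Several of our tools are borrowed. The population $l_1$ norm in Lemma 1 is familiar from dictionary identification (Wu & Yu, 2018). The iteration in §5 is of FastICA type (Hyvärinen, 1999). Starting a tensor iteration from side information goes back to Richard & Montanari (2014), and rounding by a linear program follows Qu et al. (2016). Theorem 4 adapts the cumulant method of Schramm & Wein (2022) to data whose features have no additive noise component.

§2 reviews SLEEC and standard inequalities. §3 gives the model and the estimator, and §4 its theory. §5 treats the nonconvex algorithm and its optimality. §6 concludes.

## 2. Preliminaries

Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ with $d\ge2$. SLEEC computes embeddings $Z\in\mathbb R^{\varpi\times n}$ from the labels, and then minimizes a weighted sum of $\|Z-VX\|_F^2$, $\|V\|_F^2$ and $\|VX\|_1$. It predicts by nearest neighbours among the vectors $Vx_i$.

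We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\operatorname{sgn}0=0$. Logarithms are natural, and $\mathrm{He}_l$ is the monic Hermite polynomial of degree $l$. We use the following facts, in which the $Y_i$ are independent and $q\ge2$.

**(F1)** If the $Y_i$ are centered and $\mathbb E|Y_i|^p\le\theta\nu^pp!$ for all integers $p\ge2$, then $\|\sum_{i\le n}Y_i\|_{L^q}\le C\nu(\sqrt{n\theta q}+q)$. This is Bernstein's inequality.

**(F2)** If $Y_i\ge0$, then $\|\sum Y_i\|_{L^q}\le C(\sum\mathbb EY_i+q\|\max Y_i\|_{L^q})$ (Boucheron et al., 2013, Chapter 15).

**(F3)** Let the $Y_i$ be centered vectors whose sum $S$ has covariance at most $\nu^2I$. For $p>2$ and $t>0$,
$$\mathbb P(|S|\ge2\mathbb E|S|+t)\le e^{-t^2/(3\nu^2)}+C_pt^{-p}\textstyle\sum\mathbb E|Y_i|^p$$
(Einmahl & Li, 2008).

**(F4)** The statistical dimension of a closed convex cone $\mathcal C\subset\mathbb R^n$ is $n-\mathbb E\operatorname{dist}^2(g,\mathcal C)$, where $g\sim N(0,I_n)$. Fix $\epsilon>0$. A uniformly random subspace of codimension $m$ meets $\mathcal C\setminus\{0\}$ with probability tending to $1$ if this dimension is at least $m+\epsilon n$. The probability tends to $0$ if it is at most $m-\epsilon n$ (Amelunxen et al., 2014, Theorem I).

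## 3. The Proposed Estimator

We use the regression model of Liu & Shen (2019), with an optional perturbation:
$$Z=V^*X+W+E.\tag{1}$$
The entries of $W$ are i.i.d. $N(0,\sigma^2)$ and independent of $X$. The matrix $E$ may depend arbitrarily on the data, and can represent error from the embedding step. Outside Theorem 1 we take $E=0$.

The features are i.i.d. copies of $x=B\xi$, where $B$ is an unknown invertible matrix. For a constant $K\ge2$ we impose three regularity conditions.

(i) The coordinates $\xi_a$ are independent and centered, with $\theta_a=\mathbb P(\xi_a\ne0)>0$. Put $\theta=\min_a\theta_a$.

(ii) $\mathbb E[\,|\xi_a|\mid\xi_a\neq0]\ge1/K$ and $\mathbb E[\exp(\xi_a^2/K^2)\mid\xi_a\ne0]\le2$.

(iii) $V^*x=(\xi_1,\dots,\xi_\varpi)^T$, and $\theta_j\le1-1/K$ for $j\le\varpi$.

Condition (iii) says that the true embedding is sparse. The remaining components may be dense, and any $\varpi\le d$ is allowed. We study
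$$\hat V=\arg\min_V\ \frac1{2n}\|Z-VX\|_F^2+\frac\lambda n\|VX\|_1+\frac\mu2\|V\|_F^2+\gamma\|V\|_1.\tag{2}$$
For $\gamma=0$ this is SLEEC's own regression step. The last term is used only for the high-dimensional case.

The *rescaled estimator* $\tilde V$ minimizes $\|Z-VX\|_F$ over all $V=D\hat V$ with $D$ diagonal.

## 4. Main Theory

Our oracle knows every row of $V^*$ up to a scalar:
$$\hat V_O=\arg\min\{\|Z-VX\|_F:\ V=DV^*,\ D\text{ diagonal}\}.$$
It estimates $\varpi$ parameters, whereas the usual oracle, which knows only the support of $V^*$, estimates $s^*$. If $E=0$ and no row of $V^*X$ vanishes, then $\|(\hat V_O-V^*)X\|_F^2$ has law $\sigma^2\chi^2_\varpi$.

**Theorem 1.** *Assume (i)–(iii). There are constants $c_0,C_0,C_1>0$, depending only on $K$, with the following property. Let*
$$0<\lambda\le c_0,\qquad 0\le\mu\le c_0\lambda\theta/\|B^{-1}\|^2,\qquad\|E\|_\infty\le c_0\lambda,$$
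*and suppose that one of the following holds.*

*(a) $\gamma=0$ and $n\ge C_0(1+\sigma^2/\lambda^2)(d+\theta^{-1}\log d)$.*

*(b) Each row of $V^*$ has at most $s$ nonzero entries, $\max(\theta^{-1},\|B\|,\|B^{-1}\|)\le K$, $\gamma=C_1(\sigma+\lambda)\sqrt{(\log d)/n}$, and $n\ge C_0(1+\sigma^2/\lambda^2)s\log d$.*

*Then, with probability at least $1-1/d$, the minimizer of (2) is unique and*
$$\hat V=DV^*\quad\text{for a diagonal }D\text{ with entries in }[1/2,3/2].$$
*In particular $\tilde V=\hat V_O$, $\operatorname{sgn}\hat V=\operatorname{sgn}V^*$, and $\operatorname{sgn}(\hat Vx)=\operatorname{sgn}(V^*x)$ for every $x\in\mathbb R^d$.*

**Remark.** The bias of the $l_1$ penalty is confined to one scale factor per row. No lower bound is placed on the nonzero entries of $V^*$ or $V^*X$, and there is no irrepresentable condition. This is consistent with the usual impossibility results for support recovery, because the design here carries information about $V^*$.

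Part (a) also covers rare coordinates. Least squares has in-sample prediction error $\sigma^2d/n$ per row, against a signal energy of order $\theta_j$. It therefore needs order $\sigma^2d$ *active* instances to beat the zero predictor. For fixed $\lambda$, SLEEC is exact with order $(1+\sigma^2)\log d$ active instances per component, provided there are order $(1+\sigma^2)d$ instances in total.

The proof needs two lemmas. Below, $c$ and $C$ depend only on $K$. Define
$$\|u\|_\xi=\mathbb E|\langle u,\xi\rangle|,\qquad |y|_*=\max\Big\{\max_a\frac{|y_a|}{\theta_a},\ \Big(\sum_a\frac{y_a^2}{\theta_a}\Big)^{1/2}\Big\}.$$

**Lemma 1.** *For all $u,y$ we have $|\langle u,y\rangle|\le C\|u\|_\xi|y|_*$. In particular $\|u\|_\xi\ge c\theta|u|$.*

*Proof.* Symmetrization and Khintchine's inequality give $\|u\|_\xi\ge c\,\mathbb E(\sum_au_a^2\xi_a^2)^{1/2}$. Let $|y|_*=1$, and put $t_a=|y_a|/\theta_a$ and $T=1+\sum_at_a^2\mathbb I(\xi_a\ne0)$. Then $\mathbb E[T\mid\xi_a]\le3$ for each $a$. By the Cauchy–Schwarz and Jensen inequalities,
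$$\mathbb E\Big(\sum_au_a^2\xi_a^2\Big)^{1/2}\ge\sum_a|u_a|t_a\,\mathbb E\frac{|\xi_a|}{\sqrt T}\ge\frac1{\sqrt3K}\sum_a|u_ay_a|.$$
The last claim follows by taking $y=u$, since $|y|_*\le|y|/\theta$. □

Fix a row $j\le\varpi$, and write $x_i=B\xi^i$. For $h\in\mathbb R^d$ put $u=B^Th$, so that $\langle h,x_i\rangle=\langle u,\xi^i\rangle$. Let $\mathcal H=\{h:u_j=0\}$ and
$$\mathcal E(h)=\begin{cases}\sqrt{(d+\theta^{-1}\log d)/n}\ \|u\|_\xi&\text{in case (a)},\\ \sqrt{(\log d)/n}\ \|h\|_1&\text{in case (b)}.\end{cases}$$

**Lemma 2.** *Let $n\theta\ge\log d$. Let $(r_i)$ and $(b_i)$ be i.i.d. sequences, each independent of $(\xi^i_a)_{i\le n,\,a\ne j}$, with $\mathbb E\exp(r_i^2/\nu^2)\le2$ and $b_i\in\{0,1\}$. Each of the following holds for all $h\in\mathcal H$ with probability at least $1-d^{-8}$:*
$$\Big|\frac1n\sum_ir_i\langle u,\xi^i\rangle\Big|\le C\nu\,\mathcal E(h),\tag{3}$$
$$\Big|\frac1n\sum_ib_i|\langle u,\xi^i\rangle|-(\mathbb Eb_1)\|u\|_\xi\Big|\le C\mathcal E(h).\tag{4}$$

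*Proof.* Put $q=\lceil8\log d\rceil$. By Markov's inequality it suffices to bound in $L^q$ the supremum of each left side over $\mathcal E(h)\le1$. Let $S_a=\sum_ir_i\xi^i_a$ for $a\ne j$, and $S_j=0$.

In case (a), (F1) gives $\|S_a\|_{L^{2q}}\le C\nu\sqrt{n\theta_aq}$. Since $d^{1/q}\le e$,
$$\big\|\max_a|S_a|/\sqrt{\theta_a}\big\|_{L^{2q}}\le C\nu\sqrt{nq}.$$
Given $(r_i)$, the $S_a$ are independent. Applying (F2) conditionally gives
$$\Big\|\sum_aS_a^2/\theta_a\Big\|_{L^q}\le Cd\Big\|\sum_ir_i^2\Big\|_{L^q}+C\nu^2nq^2\le C\nu^2nd,$$
where we used $q^2\le Cd$. Thus $|S|_*$ has $L^q$ norm at most $C\nu\sqrt{n(d+q/\theta)}$, and Lemma 1 gives (3).

In case (b), $\langle u,S\rangle=\langle h,BS\rangle$. Each coordinate of $BS$ is a sum of centered products of two sub-Gaussian variables. By (F1), $\|BS\|_\infty$ has $L^q$ norm at most $C\nu\sqrt{nq}$, which gives (3).

For (4), apply symmetrization and the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12). They bound the $L^q$ norm of the supremum by four times that for (3) with $r_i=\varepsilon_ib_i$, where the $\varepsilon_i$ are independent signs. □

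*Proof (of Theorem 1).* The objective separates over rows. Let $F$ be its $j$th summand. Let $v^*,z,w,e$ be the $j$th rows of $V^*,Z,W,E$, and put $f_i=\xi^i_j$.

First we minimize over the line $\{tv^*\}$. By (F1), outside three events of probability at most $d^{-8}$ each,
$$|f|^2\ge cn\theta_j,\qquad\|f\|_1\le Cn\theta_j,\qquad|\langle w,f\rangle|\le C\sigma\sqrt{n\theta_j\log d}\le\lambda n\theta_j.$$
Also $\mu|v^*|^2\le\lambda\theta$. Once $C_1$ is fixed, a large $C_0$ ensures $\gamma\|v^*\|_1\le\lambda\theta$. The stationarity equation for $t>0$ is
$$t-1=\frac{\langle w+e,f\rangle-\lambda\|f\|_1-n\mu|v^*|^2-n\gamma\|v^*\|_1}{|f|^2+n\mu|v^*|^2}.\tag{5}$$
Its solution satisfies $|t-1|\le C\lambda\le1/2$, so it is the unique minimizer on the line.

Let $J$ be the support of $v^*$. The directional derivative at $tv^*$ is
$$\begin{aligned}F'(tv^*;h)={}&\frac\lambda n\sum_{i:f_i=0}|\langle u,\xi^i\rangle|-\frac1n\sum_i\big(w_i+e_i+(1-t)f_i-\lambda\operatorname{sgn}f_i\big)\langle u,\xi^i\rangle\\&+\mu t\langle v^*,h\rangle+\gamma\big(\langle\operatorname{sgn}v^*,h\rangle+\|h_{J^c}\|_1\big).\end{aligned}$$
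Adding a multiple of $v^*$ to $h$ does not change the two nonlinear terms. By (5) it does not change the linear part either. Since $B^Tv^*$ is the $j$th unit vector, we may assume $h\in\mathcal H$.

Apply (3) with $r_i=w_i$, $f_i$ and $\operatorname{sgn}f_i$. Apply (4) with $b_i=\mathbb I(f_i=0)$, whose mean is at least $1/K$, and with $b_i=1$. The term containing $e$ is at most $c_0\lambda(\|u\|_\xi+C\mathcal E(h))$ in absolute value. By Lemma 1,
$$\mu t|\langle v^*,h\rangle|\le2\mu\|B^{-1}\|^2|u|\le Cc_0\lambda\|u\|_\xi.$$
For small $c_0$ and a constant $C_1$ depending only on $K$, we obtain
$$F'(tv^*;h)\ge\frac\lambda{2K}\|u\|_\xi-C_1(\sigma+\lambda)\mathcal E(h)+\gamma(\|h\|_1-2\|h_J\|_1).$$
In case (a), the right side is positive for $h\ne0$ when $C_0$ is large. In case (b), it is at least $(c\lambda-2\gamma\sqrt s)|h|$, which is also positive.

By convexity, every point off the line has a larger objective than $tv^*$. We used eight events per row, and $8\varpi d^{-8}\le1/d$. □

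To show that the sample size cannot be improved, we use a special case of the model. In the **Gaussian benchmark**, $\varpi=1$ and $\xi_2,\dots,\xi_d$ are standard Gaussian. The coordinate $\xi_1$ has a fixed sub-Gaussian law $A$ with mean $0$ and variance $1$. This law consists of an atom of mass $1-\theta\in(0,1)$ at zero and a density that is at least a constant multiple of the standard normal density. One example is the Bernoulli–Gaussian law $(1-\theta)\delta_0+\theta N(0,1/\theta)$.

With $m_1=\mathbb E|\xi_1|$ and $g\sim N(0,1)$, define
$$\Psi(\tau)=(1-\theta)\,\mathbb E\big(\sqrt{1+\sigma^2\tau^2}\,|g|-\lambda\tau\big)_+^2+\theta(1+\sigma^2\tau^2)+(\theta-m_1^2)\lambda^2\tau^2,$$
and put $\delta^*=1-\min_{\tau\ge0}\Psi(\tau)$.

**Theorem 2.** *Consider the Gaussian benchmark.*

*(i) Fix $\sigma>0$ and $0<\lambda<1/m_1$, take $\mu=\gamma=0$, and let $d/n\to\delta\in(0,1)$. The probability that $\hat V$ is a positive multiple of $V^*$ tends to $1$ if $\delta<\delta^*$, and to $0$ if $\delta>\delta^*$.*

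*(ii) For each $\eta>0$ there is $c=c(A,\eta)>0$ such that the following holds with probability at least $1-\eta$ whenever $1/c\le d\le n\le c\sigma^2d$. For every convex $R:\mathbb R^n\to\mathbb R$ invariant under permutations and sign changes, no nonzero multiple of $V^*$ minimizes $\frac12|Z-VX|^2+R(VX)$.*

*Proof.* Write $z=f+w$ as above. Let $G$ be the $(d-1)\times n$ matrix of Gaussian components, which is independent of $(f,w)$.

(i) The objective is strictly convex almost surely. By (5), its minimizer on the line is $tv^*$ with $t\to1-\lambda m_1>0$ in probability. This point is the global minimizer exactly when $\ker G$ meets the box
$$\mathcal B=\{z-tf-\lambda b:\ b\in\partial\|f\|_1\}.$$
With probability tending to one, some $i$ has $f_i=0$ and $|w_i|>\lambda$, so $0\notin\mathcal B$. The cone generated by $\mathcal B$ is then closed, and $\ker G$ meets $\mathcal B$ exactly when it meets this cone nontrivially.

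Let $g\sim N(0,I_n)$ be independent of the data. The function $n^{-1}\operatorname{dist}^2(g,\tau\mathcal B)$ is convex in $\tau\ge0$ and equals
$$\frac1n\sum_{f_i=0}(|g_i-\tau w_i|-\lambda\tau)_+^2+\frac1n\sum_{f_i\ne0}\big(g_i-\tau(w_i+(1-t)f_i-\lambda\operatorname{sgn}f_i)\big)^2.$$
For each $\tau$ it converges in probability to $\Psi(\tau)$. Since $\Psi(\tau)\to\infty$ as $\tau\to\infty$, convexity implies that the minima converge too. They are bounded by $|g|^2/n$, so their expectations over $g$ converge in probability. The statistical dimension of the cone is therefore $(\delta^*+o_P(1))n$, and (F4) proves (i).

(ii) Suppose $tv^*$ is a minimizer, with $t\ne0$. Then some $b\in\partial R(tf)$ satisfies $X(z-tf-b)=0$. The symmetry of $R$ gives $\langle b,\pi(tf)\rangle\le\langle b,tf\rangle$ for every signed permutation $\pi$. Hence, for all $i,l$,
$$tb_if_i\ge0,\qquad(|b_i|-|b_l|)(|f_i|-|f_l|)\ge0.\tag{6}$$
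All bounds below hold on one event of probability at least $1-\eta$ that does not depend on $R$, with $C=C(A,\eta)$.

Orthogonality of $z-tf-b$ to $f$ gives
$$\sum_i|b_if_i|+|t||f|^2\le|\langle z,f\rangle|\le C(n+\sigma\sqrt n).$$
Summing the second inequality of (6) gives $\|b\|_1\|f\|_1\le n\sum_i|b_if_i|$. Both $\|f\|_1$ and $|f|^2$ are of order $n$, so
$$\|b\|_1/\sqrt n+|(t-1)f|\le C(\sqrt n+\sigma).\tag{7}$$

Let $p$ be the projection of $w$ onto the row space of $G$. Then $|p|\ge\sigma\sqrt d/2$. By rotation invariance we can write $p=|p|g/|g|$, with $g$ standard Gaussian and independent of $f$.

Order the $m\ge\theta n/2$ active indices by decreasing $|f_i|$. There are no ties almost surely. By (6), $|b_i|$ is nonincreasing in this order, and $|b_i|\le\|b\|_1/m$ on the inactive indices. Summation by parts gives
$$|\langle g,b\rangle|\le\|b\|_1\Big(\max_{l\le m}\Big|\frac1l\sum_{i\le l}g_i\operatorname{sgn}f_i\Big|+\frac{\|g\|_1}m\Big)\le C\|b\|_1.$$
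Here the maximum has $L^2$ norm at most $2$, by Doob's inequality for backward martingales.

Finally, $p$ is orthogonal to $z-tf-b$. Together with (7), this yields
$$|p|^2=\langle p,w\rangle=\langle p,b+(t-1)f\rangle\le C(\sqrt n+\sigma)|p|.$$
So $\sigma\sqrt d\le C(\sqrt n+\sigma)$, which is impossible for small $c$. □

**Remark.** Part (ii) holds for all $R$ simultaneously. It therefore covers the $l_1$, elastic net and sorted $l_1$ penalties on the embeddings, with any data-dependent tuning.

## 5. Optimization Algorithm

Problem (2) is convex, and for $\gamma=0$ Bhatia et al. (2015) solve it by ADMM. Its threshold $\sigma^2d$ is not an information limit. In the benchmark, any $d$ instances that are not all inactive are linearly independent almost surely. Once there are $d$ inactive instances, exhaustive search identifies their hyperplane at any noise level. We now ask what efficient methods can achieve.

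We add one condition, for a fixed integer $k\ge3$.

(iv) $\theta\ge1/K$. The first $k-1$ moments of each $\xi_a$ are standard normal, and $\Delta_a=\mathbb E\,\mathrm{He}_k(\xi_a)$ satisfies $|\Delta_j|\ge1/K$ for $j\le\varpi$.

For $k=3$ the moment requirement only standardizes the components and asks that the embedding be skewed. Every benchmark law satisfies (iv) for some $k$ and $K$, and the Bernoulli–Gaussian law has $k=4$. Put
$$\rho=\sigma^{-1/(k-1)},\qquad n^*=d\rho^{-2(k-2)}=\sigma^{2-2/(k-1)}d.$$
We work in the range $1\le\sigma^2\le d^{(k-1)/2}$, that is, $d^{-1/4}\le\rho\le1$. At the largest noise level $n^*=d^{k/2}$. For $k=4$ this is the scale at which spectral methods work without responses.

Let $T=\lceil\log_2(1/\rho)\rceil$. Split the sample into two parts of size $\lfloor n/4\rfloor$ and parts $I_0,\dots,I_T$ of sizes $n_\ell=\lfloor2^{-\ell}n/4\rfloor$. Let $\hat\Sigma$ be the average of $x_ix_i^T$ over the first part. For each row $z$ of $Z$, proceed as follows.

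1. Set $y^0=(\sigma n_0)^{-1}\sum_{i\in I_0}z_ix_i$.
2. For $\ell=1,\dots,T$, set
$$u=\frac{\hat\Sigma^{-1}y^{\ell-1}}{\langle y^{\ell-1},\hat\Sigma^{-1}y^{\ell-1}\rangle^{1/2}},\qquad y^\ell=\frac1{n_\ell}\sum_{i\in I_\ell}\mathrm{He}_{k-1}(\langle u,x_i\rangle)\,x_i.$$
3. On the second part, minimize $\sum_i|\langle v,x_i\rangle|$ subject to $\langle y,v\rangle=1$, where $y$ is the last iterate.

The cost is one covariance inversion, followed by $T$ matrix–vector steps and one linear program per row.

**Theorem 3.** *Assume (i)–(iv) and $1\le\sigma^2\le d^{(k-1)/2}$. There is $C_0=C_0(K,k)$ such that, if $d\ge C_0$ and $n\ge C_0n^*$, then with probability at least $1-1/d$ the algorithm returns a nonzero multiple of every row of $V^*$. Its rescaled output equals $\hat V_O$.*

*Proof.* The algorithm commutes with invertible linear maps of the features, so we take $B=I$. Constants now depend on $K$ and $k$. With probability at least $1-2e^{-d}$,
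$$\|\hat\Sigma-I\|\le\epsilon:=C\sqrt{d/n}\le C\rho^{k-2}/\sqrt{C_0}$$
(Vershynin, 2018, Theorem 4.6.1). Each $u$ in step 2 is then within $C\epsilon$ of $y^{\ell-1}/|y^{\ell-1}|$.

Fix a row $j$. Write $y_\perp$ for $y$ with its $j$th coordinate set to zero, and put
$$N_\ell(y)=\max\{\|y_\perp\|_\infty,\ 2^\ell\rho|y_\perp|\}.$$
Note that $2^\ell\rho<2$ for $\ell\le T$. We choose a large constant $M$, then $C_0$ much larger, and prove by induction that
$$|y^\ell_j|>MN_\ell(y^\ell).\tag{8}$$

*Sampling error.* Let $\zeta$ be $y^\ell$ minus its expectation given the earlier parts. All one-dimensional marginals of its summands have bounded moments of every fixed order, and $n_\ell\ge d$. Apply (F3) with $p=12$ and $t=\sqrt{n_\ell d}$. Also apply Markov's inequality to the 24th moment of each coordinate. With probability at least $1-Cd^{-5}$,
$$|\zeta|\le C\sqrt{d/n_\ell},\qquad\|\zeta\|_\infty\le d^{1/4}/\sqrt{n_\ell}.$$
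Since $\rho\ge d^{-1/4}$, these bounds imply
$$|\zeta_j|+N_\ell(\zeta)\le C4^\ell\rho^{k-1}/\sqrt{C_0}.\tag{9}$$
The mean of $y^0$ is $\rho^{k-1}$ times the $j$th unit vector. So (9) proves (8) for $\ell=0$.

*Inductive step.* If (8) holds at $\ell-1$, then $|y^{\ell-1}_j|\ge2^{\ell-1}\rho|y^{\ell-1}|/3$. Because $\epsilon\le C\rho/\sqrt{C_0}$, we get
$$|u_j|\ge2^\ell\rho/8,\qquad N_\ell(u)\le4|u_j|/M.$$
Put $S=|u_j|^{k-1}$, so that $S\ge c4^\ell\rho^{k-1}$.

Among monomials of degree at most $k$, only the pure powers $\xi_a^k$ can have a non-Gaussian expectation. Gaussian integration by parts therefore gives
$$\mathbb E[\mathrm{He}_{k-1}(\langle u,\xi\rangle)\xi_a]=\Delta_au_a^{k-1}+\beta u_a,\qquad\beta=(k-1)\mathbb E\,\mathrm{He}_{k-2}(|u|g).$$
The number $\beta$ vanishes at $|u|=1$, so $|\beta|\le C\epsilon\le C|u_j|^{k-2}/\sqrt{C_0}$. The vector $(\Delta_au_a^{k-1})_a$ has $N_\ell$ at most $CN_\ell(u)^{k-1}\le CS/M^2$. With (9) we obtain
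$$|y_j^\ell|\ge S/(2K),\qquad N_\ell(y^\ell)\le CS(M^{-2}+C_0^{-1/2}).$$
This proves (8).

*Rounding.* Since $2^T\rho\ge1$, the last iterate satisfies $|y_j|>M|y_\perp|$. The point $v^*/y_j$ is feasible in step 3. Every nonzero feasible direction $h$ has $h_\perp\ne0$ and $|h_j|\le|h_\perp|/M$. Use Lemma 2 with the function $\mathcal E$ of case (a). The derivative of the averaged objective in direction $h$ is at least
$$\big(K^{-1}-C\sqrt{d/n}\big)\|h_\perp\|_\xi-C|h_j|.$$
This is positive by Lemma 1, so $v^*/y_j$ is the unique solution. A union bound over rows and steps completes the proof. □

The next theorem shows that, below $n^*$, low-degree polynomials do little better than least squares.

**Theorem 4.** *Consider the Gaussian benchmark with a law satisfying (iv), and let $1\le\sigma^2\le d^{(k-1)/2}$. Let $B$ be orthogonal with first column $v$ uniform on $\{\pm d^{-1/2}\}^d$, so that $V^*=v^T$. There is $C_0=C_0(A)$ such that, for $D\ge2$ and $d\le n\le n^*/D^{C_0}$, every polynomial map $P(X,Z)\in\mathbb R^d$ of degree at most $D$ satisfies*
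$$\big(\mathbb E\langle P,v\rangle\big)^2\le D^{C_0}\frac n{\sigma^2d}\,\mathbb E|P|^2\le\sigma^{-2/(k-1)}\,\mathbb E|P|^2.$$

Put $\varepsilon=n/n^*$. The hypotheses give $\rho^{2(k-2)}\le\varepsilon\le D^{-C_0}$, so we may assume $\sigma\ge2$.

Let $\mathbb E_v$ denote expectation given $v$. We represent one observation by $(x,z/\sigma)\in\mathbb R^{d+1}$, and let $H_\beta$ be the orthonormal Hermite basis on this space. For a polynomial $p$, set $L_0^v(p)=\mathbb E_vp$. For $\beta\ne0$, let $L_\beta^v(p)$ be the coefficient of $H_\beta$ in $p$. For multi-indices, $|\beta|$ denotes total degree.

**Lemma 3.** *For $\Lambda=CD$ with $C=C(A)$ large enough, every $p$ of degree at most $D$ satisfies $\mathbb E_vp^2\ge\sum_\beta\Lambda^{-|\beta|}L_\beta^v(p)^2$.*

*Proof.* Let $\Gamma$ be the law of an observation when $A$ is replaced by $N(0,1)$. The true law dominates $c\Gamma$, so $\operatorname{Var}_vp\ge c\operatorname{Var}_\Gamma p$.

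The law $\Gamma$ is centered Gaussian. Its covariance differs from the identity only on a plane, where its eigenvalues lie in $[0.6,1.7]$. Hence the density of $N(0,I)$ with respect to $\Gamma$ is bounded in $L^2(\Gamma)$ by an absolute constant. For $l\ge1$,
$$\sum_{|\beta|=l}L^v_\beta(p)^2=\frac{|\mathbb E_{N(0,I)}\nabla^lp|^2}{l!}\le C\,\mathbb E_\Gamma|\nabla^lp|^2\le C(2D)^l\operatorname{Var}_\Gamma p.$$
The last inequality follows by whitening $\Gamma$ and expanding in Hermite polynomials. Multiply by $\Lambda^{-l}$ and sum over $l\ge1$. □

*Proof (of Theorem 4).* Put $\omega=\sqrt d\,v\in\{\pm1\}^d$. By symmetry and Cauchy–Schwarz over coordinates, it suffices to bound $(\mathbb E\,\omega_1P)^2/\mathbb EP^2$ for a scalar polynomial $P$.

*Reduction to cumulants.* For $\alpha=(\alpha_1,\dots,\alpha_n)$ let $L^v_\alpha=\bigotimes_iL^v_{\alpha_i}$. Tensor products preserve inequalities between positive semidefinite forms. Thus Lemma 3 and Jensen's inequality over $v$ give
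$$\mathbb EP^2\ge\sum_\alpha\Lambda^{-|\alpha|}\big(\mathbb EL_\alpha^v(P)\big)^2.\tag{10}$$
Let $\kappa_\alpha$ be the joint cumulant, over $v$, of $\omega_1$ and the variables $\mathbb E_vH_{\alpha_i}$ with $\alpha_i\ne0$. The moment–cumulant identity
$$\mathbb E\Big[Y_0\prod_{i\in I}Y_i\Big]=\sum_{J\subseteq I}\kappa\big(Y_0,(Y_i)_{i\in J}\big)\,\mathbb E\prod_{i\in I\setminus J}Y_i$$
shows that $\mathbb E\,\omega_1P=\sum_\alpha\kappa_\alpha\mathbb EL^v_\alpha(P)$ for every product of Hermite basis polynomials. By linearity this holds for all $P$. With (10),
$$\frac{(\mathbb E\,\omega_1P)^2}{\mathbb EP^2}\le\sum_{|\alpha|\le D}\Lambda^{|\alpha|}\kappa_\alpha^2.\tag{11}$$

*One observation.* Write $\beta=(\beta',b)$, where $b$ is the degree in the response, and put $l=|\beta'|$. The Hermite generating function gives
$$\mathbb E_vH_\beta=a_{l,b}\sqrt{\frac{l!}{\beta'!}}\ d^{-l/2}\omega^{\beta'},\qquad a_{l,b}=\frac{\mathbb E[\mathrm{He}_l(\xi_1)\xi_1^b]}{\sigma^b\sqrt{l!\,b!}}.$$
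Since $A$ is sub-Gaussian, $|a_{l,b}|\le\Lambda^{l+b}\sigma^{-b}$ for $l+b\le D$, after enlarging $C$.

A factor with $l=0$ is constant and makes the cumulant vanish. Also $\kappa_0=0$, and $a_{l,0}=0$ for $1\le l<k$. We need only consider pairs with
$$l\ge1,\qquad e(l,b):=l+(k-1)b-k\ge0.$$

*Counting.* Suppose $\alpha$ involves $m\ge1$ observations with degrees $(l_i,b_i)$, and let $L=\sum_il_i$. There are at most $n^m$ choices of observations. The factors $l_i!/\beta_i'!$ turn the sum over the $\beta_i'$ into a sum over ordered tuples in $\{1,\dots,d\}^{l_i}$. The remaining cumulant has $m+1$ arguments bounded by one. Its absolute value is at most $(m+1)^{m+1}\le\Lambda^{2m}$.

Adjoin the tuple $(1)$ for $\omega_1$, and let $N$ be the number of distinct indices in all the tuples. A nonzero cumulant requires two things.

- Every index occurs an even number of times. Otherwise, flipping its sign negates the cumulant. Thus $N\le(L+1)/2$.
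- The tuples form a connected hypergraph. Otherwise, the arguments split into independent groups. Thus $N\le L-m+1$.

There are at most $(L+1)^L\le\Lambda^L$ equality patterns, each with at most $d^{N-1}$ labelings. With $r=L-2m+1$, we have
$$n^md^{-L}d^{N-1}\le(n/d)^md^{-\max(r,0)/2}\le(n/d)^m\rho^{2r}=\rho^2\prod_{i=1}^m\frac nd\,\rho^{2(l_i-2)}.$$
The second inequality uses $d^{-1/4}\le\rho\le1$.

Collecting the powers of $\Lambda$, we bound (11) by $\rho^2\sum_{m\ge1}Q^m$, where
$$Q=\sum_{l,b}\Lambda^{8(l+b)}\frac nd\,\sigma^{-2b}\rho^{2(l-2)}=\varepsilon\sum_{l,b}\Lambda^{8(l+b)}\rho^{2e(l,b)}.$$
Since $l+b\le k+e(l,b)$,
$$Q\le\varepsilon\Lambda^{8k}\sum_{e\ge0}(k+e+1)(\Lambda^8\rho^2)^e.$$
For large $C_0$, the bound $\rho^{2(k-2)}\le D^{-C_0}$ gives $\Lambda^8\rho^2\le1/2$. Hence $Q\le\varepsilon D^{C_0}/2\le1/2$. So (11) is at most $D^{C_0}\varepsilon\rho^2=D^{C_0}n/(\sigma^2d)$, which is at most $\rho^2$. □

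**Remark.** Take $\sigma=d^a$ with $0<a\le(k-1)/4$. Order $n^*$ samples give exact recovery in polynomial time. If $d\le n\le d^{-\eta}n^*$, polynomials of degree up to $d^{\eta/C_0}$ have vanishing correlation with the truth. This is a theorem about polynomials and only evidence for other algorithms. Lattice methods evade such bounds for some discrete laws (Zadik et al., 2022).

Every $k\ge3$ occurs in the benchmark. Choose a bounded $\psi$ supported on $[-1,1]$ whose moments of order $0$ and $k$ equal one and whose moments of order $1,\dots,k-1$ vanish. With $\varphi$ the normal density and $\eta$ small, take $A=\eta\delta_0+(\varphi-\eta\psi)\,dx$. Since $2-2/(k-1)\to2$, low-degree methods cannot improve SLEEC's exponent $2$ uniformly over all laws.

## 6. Conclusion

Under a sparse embedding model, SLEEC's own $l_1$ penalty recovers every regression direction exactly. Rescaling then gives an oracle estimator with only $\varpi$ parameters. Nonconvexity is not needed for this property. Its benefit is to lower the sample size from $\sigma^2d$ to $\sigma^{2-2/(k-1)}d$, which is optimal in the exponent for low-degree polynomials.

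The results are theoretical and have two main restrictions. They assume independent latent components and, as in Liu & Shen (2019), they take the coordinate system of $Z$ as given. Theorems 2–4 also keep the activation probabilities bounded away from zero, so the optimal efficient rate for very rare coordinates remains open.
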